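# The Exact Rate Exponent of Sparse Functional Kernel Machine Regression with κ log n Gaussian Features

Claude

*Autonomous unpublished manuscript*

**Abstract:** Functional kernel machine regression attaches a scale to each functional principal component feature and minimizes a kernel ridge criterion with a sparsity penalty on the scales. We determine the best rate exponent of this estimator. Our setting has the Gaussian kernel, Gaussian errors, no scalar covariates, and $s=n^{o(1)}$ observed independent standard normal features, with $s/\log n\to\kappa\in[0,\infty]$. The regression function is $\alpha$-Hölder, depends on a fixed number $d$ of features, and has $L^2$ norm bounded away from zero. For global minimizers with ridge parameter at least $n^{-1-o(1)}$, we give the optimal worst-case exponent of the squared prediction error as an explicit two-variable minimization, for every $\kappa$. The sparse group lasso attains this exponent. No penalty in a class containing the lasso, MCP, SCAD, $\ell_0$ and their group versions improves it, even under oracle tuning. The exponent equals the minimax value $2\alpha/(2\alpha+d)$ only at $\kappa=0$ and leaves it with infinite slope. Its limit as $\kappa\to\infty$ is $\max\{4\alpha/(6\alpha+3d),\,2\alpha/(4\alpha+d)\}$, which is reached at a finite $\kappa$ exactly when $d>2\alpha$. A penalty on the degrees of freedom restores the minimax exponent.

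**Keywords:** functional principal component; kernel machine; large deviations; minimax rate; phase transition; sparse group regularization

## 1. Introduction

A few functional predictors, such as the three axes of an accelerometer, readily produce dozens of functional principal component (FPC) features. A non-additive regression on all of them suffers from the curse of dimensionality. Sparse kernel machines are meant to avoid this. If only $d$ of the $s$ features matter, one hopes to predict as well as if those $d$ were known. For an $\alpha$-smooth function, this means a squared error of order $n^{-2\alpha/(2\alpha+d)}$ [1].

We ask whether the functional kernel machine regression (FKMR) estimator of Naiman and Song [2] meets this goal. For the Gaussian kernel, $s=n^{o(1)}$ independent Gaussian features and ridge parameters down to $n^{-1-o(1)}$, we compute its best exponent as a function of $\kappa=\lim s/\log n$. Every $\kappa>0$ costs a power of $n$, and changing from one standard sparsity penalty to another does not remove the loss. The reason is that irrelevant features multiply the capacity of the kernel to fit noise, whereas these penalties grow only polynomially in the number of features.

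### 1.1. Functional Kernel Machine Regression

FKMR combines the least-squares kernel machine [3], scaling parameters in the style of Breiman's garrote [4], and the sparse group lasso (SGL) [5]. Theorem 2 of [2] bounds the in-sample squared error by $O_p(n^{-1/(1+\psi)})$ when both tuning parameters have that order. Here $\psi$ is an entropy exponent of a class of functions of all $s$ features. The bound does not involve $d$, does not track $s$, and has no accompanying lower bound.

### 1.2. Kernel Feature Selection

Learning feature weights inside a kernel goes back at least to [6,7]. Chen et al. [8] proved convergence rates and selection consistency when the truth is a finite kernel expansion. Related garrote procedures are studied in [9,10].

Jordan, Liu and Ruan [11] found that the ridge criterion can discard noise variables without any sparsity penalty; see also [12]. Population minimizers discard independent noise features [13], and finite-sample minimizers inherit low-dimensional structure when the ridge parameter is fixed [14]. For a learned linear map, Huang et al. [15] obtained upper bounds slower than the minimax rate.

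Optimal rates require the ridge parameter to vanish polynomially. We know of no published lower bound for jointly learned scales in that regime.

### 1.3. Gaussian Kernels in Growing Dimension

Gaussian kernels attain nearly minimax rates when their scales are suitably tuned [16] or given a prior [17,18]. The loss found here therefore comes from the criterion.

High-dimensional kernel matrices are known to contain a ridge-like component [19], which is related to the way irrelevant features fit noise below. Biroli and Mézard [20] used large deviations to study kernel density estimation in dimension proportional to $\log n$. We also rely on the classical Gaussian kernel spectrum [21] and on effective-dimension arguments [22].

Section 2 specifies the model and the penalties. Section 3 defines the exponent and explains its origin. Section 4 states the main results, Section 5 gives an example, and Section 6 concludes. All proofs are in Appendices A and B.

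## 2. Model and Estimation

As in the theoretical section of [2], we omit scalar covariates and regard the features as observed:
$$y_i=f(\mathbf z_i)+\epsilon_i,\qquad i=1,\dots,n.$$

**Assumption 1.** *The $\mathbf z_i\sim N(0,I_s)$ and $\epsilon_i\sim N(0,\sigma^2)$ are all independent. The constants $\sigma>0$, $\alpha>0$ and $d\ge1$ are fixed. Moreover, $s\ge d$, $\log s=o(\log n)$ and $s/\log n\to\kappa\in[0,\infty]$.*

This is the law of the standardized FPC scores of independent Gaussian functional predictors. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(N(0,I_s))$, and add a subscript $n$ for their empirical versions.

Let $\mathcal F$ consist of the functions that depend on at most $d$ features, have $\alpha$-Hölder norm (including the supremum norm) at most $R$, and satisfy $\|f\|\ge1/R$. Here $R$ is fixed and sufficiently large in terms of $\alpha$ and $d$.

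Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $\mathcal K(\mathbf u,\mathbf v)=\exp(-\|\mathbf u-\mathbf v\|_2^2/2)$. Any other fixed bandwidth only rescales $\gamma$. Put $h_\gamma(\mathbf z)=h(\gamma\circ\mathbf z)$, where $\circ$ is the elementwise product. The criterion is
$$J(h,\gamma)=\|\mathbf y-h_\gamma\|_n^2+\lambda_1\|h\|_{\mathcal H}^2+\rho(\gamma),\qquad h\in\mathcal H,\ \gamma\in\mathbb R^s. \tag{1}$$
The SGL penalty is $\rho(\gamma)=\lambda_2\{(1-\delta)\sum_l\|\gamma^l\|_2+\delta\|\gamma\|_1\}$, where $\delta\in[0,1]$ and $\gamma^l$ collects the scales of the $l$th functional predictor.

A *solution* is a pair $(\hat h,\hat\gamma)$ such that $\hat h$ minimizes $J(\cdot,\hat\gamma)$ and $J(\hat h,\hat\gamma)\le\inf J+1/n$. Every global minimizer is a solution. We write $\hat f=\hat h_{\hat\gamma}$.

**Definition 1.** *Fix a constant $A\ge2$. A penalty $\rho:\mathbb R^s\to[0,\infty)$ is regular if $\rho(0)=0$ and*
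$$\rho(\gamma')\le s^A\rho(\gamma)\quad\text{whenever }\|\gamma'\|_\infty\le\|\gamma\|_\infty .$$

The SGL is regular. So is $\sum_jp(|\gamma_j|)$ for any nondecreasing $p$ with $p(0)=0$, and so is $\sum_lp(\|\gamma^l\|_2)$ if $p$ is also concave. This covers all five penalties used in [2], as well as SCAD, $\ell_0$ and $\rho=0$, at all values of their tuning parameters.

Throughout, $a\lesssim a'$ means $a\le n^{o(1)}a'$, with a non-random $o(1)$ that is uniform in the scales, the ridge parameters and $f$. We write $a\approx a'$ when this holds in both directions. Positive constants $c,C$ may change between occurrences.

## 3. The Rate Exponent

For $k,v>0$, let
$$E(k,v)=\log(1+v)+k\log(1+1/v),$$
the cross-entropy between geometric distributions with means $k$ and $v$. For $b\in(0,1]$ and $0<\kappa<\infty$, define
$$r_b(\kappa)=\inf_{k\ge v>0}\ \max\Big\{b\,x',\ \ 1-x,\ \ b\Big(1-\frac{x-w}{2}\Big)\Big\}, \tag{2}$$
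where
$$x=\kappa E(k,k),\qquad x'=\kappa E(k,v),\qquad w=\kappa\log(1+2v).$$
Set $r_b(0)=b$ and $r_b(\infty)=\max\{2b/3,\ b/(1+b)\}$.

**Proposition 1.**

*(i) The function $r_b$ is continuous on $[0,\infty]$, and $r_b(\infty)\le r_b(\kappa)<b$ for $\kappa>0$.*

*(ii) As $\kappa\to0$, $r_b(\kappa)=b-\frac b2\kappa\log(1/\kappa)+O(\kappa)$.*

*(iii) If $b\ge1/2$, then $r_b(\kappa)>r_b(\infty)$ for all finite $\kappa$. If $b<1/2$, then $r_b(\kappa)=r_b(\infty)$ exactly when*
$$\kappa\ge\kappa_c:=\frac1{(1+b)E(v_c,v_c)},$$
*where $v_c$ is the unique positive root of $\log(1+2v)=(1-2b)E(v,v)$.*

To connect (2) with (1), let $T$ be the integral operator on $L^2(N(0,I_s))$ with kernel $\mathcal K(\gamma\circ\mathbf z,\gamma\circ\mathbf z')$. We suppress the dependence on $\gamma$. Define the degrees of freedom and the penalized approximation error by
$$D(t)=\operatorname{tr}T(T+t)^{-1},\qquad B_f(t)=\min_h\{\|f-h_\gamma\|^2+t\|h\|_{\mathcal H}^2\}=\langle f,t(T+t)^{-1}f\rangle .$$
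We write $B_1$ when $f\equiv1$.

After minimization over $h$, the criterion behaves like a constant plus $B_f(\lambda_1)-\sigma^2D(\lambda_1)/n+\rho(\gamma)$; Lemma A1 gives the precise bounds. Degrees of freedom are thus rewarded, and the question is whether the reward can exceed $B_f$.

Define $q_j\in[0,1)$ by $\gamma_j^2=q_j/(1-q_j)^2$, and put
$$Z(\theta)=\prod_{j=1}^s\frac{(1-q_j)^\theta}{1-q_j^\theta},\qquad W=\prod_{j=1}^s\frac{1+q_j}{1-q_j}.$$

**Lemma 1.** *Under Assumption 1, uniformly in $\gamma\in\mathbb R^s$ and $t\ge n^{-3}$,*
$$D(t)\approx\inf_{0<\theta\le1}t^{-\theta}Z(\theta),\qquad B_1(t)\approx t\Big\{W\inf_{0<\theta\le2}t^{-\theta}Z(\theta)\Big\}^{1/2}. \tag{3}$$
*If $f$ depends on at most $d$ features, then $B_f(t)\gtrsim\|f\|^2B_1(t)$.*

The square root in (3) is the source of the loss: additional degrees of freedom can be gained faster than they are paid for. The next lemma identifies when this happens.

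**Lemma 2.** *Under Assumption 1, fix $0<r<b\le1$ and put $t=n^{-r/b}$. The following hold for some $c>0$ and all large $n$.*

*(a) If $r<r_b(\kappa)$, then $D(t)/n\le n^{-c}\{B_1(t)+n^{-r}\}$ for every $\gamma$.*

*(b) If $r>r_b(\kappa)$, then $D(t)/n\ge n^{c}\{B_1(t)+n^{-r}\}$ for some non-random $\gamma$ with $\|\gamma\|_\infty=O(1)$ and $\gamma_1=\dots=\gamma_d=0$.*

Lemmas 1 and 2 are proved in Appendices A.1 and A.2, and Proposition 1 in Appendix B.

## 4. Theoretical Guarantees

In Theorems 1 and 2, $b=2\alpha/(2\alpha+d)$ is the minimax exponent.

**Theorem 1** (Upper bound). *Under Assumption 1, fix $0<r<r_b(\kappa)$. Use the SGL penalty with $\lambda_1=n^{-r/b}$ and $0\le\lambda_2\le\lambda_1$. For every $\eta>0$,*
$$\inf_{f\in\mathcal F}P\big(\text{every solution satisfies }\|\hat f-f\|^2\le n^{-r+\eta}\big)\to1 .$$

**Theorem 2** (Lower bound for all regular penalties). *Under Assumption 1 with $\kappa>0$, fix $r_b(\kappa)<r<b$ and any sequence $\lambda_{\min}=n^{-1+o(1)}$. Put $\omega=n^{r/(2\alpha)}$, $g\equiv1$, and*
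$$f(\mathbf z)=g(\mathbf z)+\omega^{-\alpha}\sin\{\omega(z_1+\dots+z_d)\}.$$
*Then $f\in\mathcal F$ for large $n$. With probability tending to one,*
$$\|\hat f-f\|^2\ge n^{-r}/16$$
*simultaneously for all $\lambda_1\ge\lambda_{\min}$, all regular penalties and all solutions.*

*For regular penalties satisfying $\rho(a\gamma)=a\rho(\gamma)$ for all $a>0$, such as the SGL, the same holds with the mean-zero choice $g(\mathbf z)=z_1e^{-z_1^2/2}$.*

Because the lower bound is simultaneous, the penalty and its tuning may be chosen by cross-validation, or even with knowledge of $f$. At $\kappa=0$, the minimax bound of [1] shows that no estimator has an exponent above $b$.

Hence **the optimal exponent of (1) over $\mathcal F$, for regular penalties and $\lambda_1\ge\lambda_{\min}$, is exactly $r_b(\kappa)$**. It is minimax if and only if $s=o(\log n)$. The recommendation in [2] to take $\lambda_1$ and $\lambda_2$ of the same order loses nothing.

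The same formula, with $b=1$, governs the setting of [2] in which the truth lies in the model.

**Theorem 3** (Tuning threshold). *Under Assumption 1, let $f(\mathbf z)=h_0(\gamma_0\circ(z_1,\dots,z_d))$ be a fixed nonzero function, with $h_0$ in the Gaussian RKHS on $\mathbb R^d$. Use the SGL penalty with $\lambda_1=\lambda_2=n^{-\ell}$, where $0<\ell<1$.*

*(a) If $\ell<r_1(\kappa)$ and $\eta>0$, then with probability tending to one every solution has $\|\hat f-f\|^2\le n^{-\ell+\eta}$.*

*(b) If $\ell>r_1(\kappa)$, there is $c>0$ such that, with probability tending to one, every solution has $\|\hat f-f\|^2\ge n^{-\ell+c}$ and selects at least $c\log n$ irrelevant features.*

The rate in [2] corresponds to $\ell=1/(1+\psi)$. Theorem 3 locates the point beyond which that rate ceases to hold out of sample. The threshold is $1$ at $\kappa=0$ and $2/3$ at $\kappa=\infty$.

A Mallows-type penalty, a classical device for linear smoothers [23], removes the loss. Let $\mathbf K$ be the Gram matrix at $\gamma$ and $\mathbf H=\mathbf K(\mathbf K+n\lambda_1I)^{-1}$.

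**Corollary 1.** *Under Assumption 1, take $\lambda_1=1/n$ and $\rho(\gamma)=n^{-1}(\log n)\operatorname{tr}\mathbf H$. For every $\eta>0$, with probability tending to one uniformly over $\mathcal F$, every solution satisfies $\|\hat f-f\|^2\le n^{-2\alpha/(2\alpha+d)+\eta}$.*

This choice uses no knowledge of $\alpha$, $d$ or $\sigma$. The results of this section are proved in Appendices A.5–A.7.

## 5. Example

For Lipschitz functions of five features, $b=2/7$ and $r_b(\infty)=2/9$. The equation in Proposition 1(iii) has root $v_c\simeq0.0296$, so $\kappa_c\simeq5.8$. About $5.8\log n$ candidate features therefore already produce the whole drop from $2/7$ to $2/9$.

For scale, Scenario 2 of [2] has five relevant features, $s=36$ and $n=750$, so $s/\log n\simeq5.4$. Our asymptotic results make no claim about that experiment, whose features are uniform. The comparison shows only that $s$ of order $\log n$ is a natural regime for FPC features.

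## 6. Conclusions

For independent Gaussian features, we obtained the full curve of optimal exponents of FKMR as a function of $s/\log n$. Within the regular class, no penalty has a better exponent than the SGL. Penalizing the degrees of freedom closes the gap to the minimax exponent.

The results concern near-global minimizers of (1) with observed scores. They do not cover early stopping, refitting after selection, adaptive weights that differ by powers of $n$, or ridge parameters polynomially smaller than $1/n$. Correlated features and polynomially large $s$ require further work.

## Appendix A. Technical Results and Proofs

### Appendix A.1. Proof of Lemma 1

*Spectrum.* In one coordinate, put $\beta=(1+q)/(1-q)$. By Mehler's formula ([21], Section 4.3.1), $T$ has eigenvalues $(1-q)q^k$, $k\ge0$, and orthonormal eigenfunctions
$$\phi_k(z)=\beta^{1/4}e^{-(\beta-1)z^2/4}\,\mathrm{He}_k(\sqrt\beta z)/\sqrt{k!}.$$
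The Hermite generating function gives $\sum_k\xi^k\langle1,\phi_k\rangle/\sqrt{k!}=(1-q^2)^{1/4}e^{q\xi^2/2}$. So the odd coefficients vanish, and $\langle1,\phi_{2k}\rangle^2=\sqrt{1-q^2}\binom{2k}k(q/2)^{2k}$. Summing and multiplying over coordinates,
$$\operatorname{tr}T^\theta=Z(\theta),\qquad\langle1,T^{-\tau}1\rangle=\{WZ(2-2\tau)\}^{1/2}\quad(0\le\tau<1). \tag{A1}$$
Also $\|T\|_{\rm op}=\prod_j(1-q_j)$.

With $a_j=\log(1/q_j)$, define the nonincreasing function
$$e(\theta)=-(\log Z)'(\theta)=\sum_j\Big\{\log\frac1{1-q_j}+\frac{a_j}{\exp(\theta a_j)-1}\Big\},$$
where coordinates with $q_j=0$ contribute zero. For fixed $\eta\in(0,1)$ and $\theta\in[\eta,2]$,
$$(\log Z)''(\theta)=\sum_j\frac{a_j}{\exp(\theta a_j)-1}\cdot\frac{a_j}{1-\exp(-\theta a_j)}\le C_\eta\log(2s)\{1+e(\theta)\}. \tag{A2}$$
Indeed, the second factor is at most $a_j+1/\theta$, which handles the terms with $a_j\le(2/\theta)\log(2s)$. Each remaining term is at most $C_\eta/s$.

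*Proof of (3).* Let $\nu$ be one of two probability measures on $(0,1]$: the measure giving mass $\mu$ to each eigenvalue $\mu$ of $T$, counted with multiplicity, or the spectral measure of the function $1$. Put
$$\Psi(t)=\int\frac t{\mu+t}\,d\nu,\qquad m(\tau)=\int\mu^{-\tau}d\nu.$$
Then $\Psi(t)$ is $tD(t)$ or $B_1(t)$, respectively. By (A1), both claims in (3) say that $\Psi(t)\approx\inf_{0\le\tau<1}t^\tau m(\tau)$. The upper bound follows from $t/(\mu+t)\le(t/\mu)^\tau$. For $t\ge1$, both sides lie in $[1/2,1]$.

For $t<1$, put $Y=\log(1/t)\le3\log n$ and $U=\log(1/\mu)\ge0$. Let $\tau$ minimize $t^\tau m(\tau)$ on $[0,1-\eta]$. Under the tilted law $\mu^{-\tau}d\nu/m(\tau)$,
$$\Psi(t)\ge\tfrac12t^\tau m(\tau)\,\mathbb E_\tau\big[e^{-\tau(U-Y)}\min(1,e^{U-Y})\big].$$
By (A2), $\operatorname{Var}_\tau U\le C_\eta\log(2s)(1+\mathbb E_\tau U)$. Since $\log(2s)=o(\log n)$, Chebyshev's inequality gives a $\Delta=o(\log n)$ for which the following hold with tilted probability at least $1/2$.

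- If $\tau$ is interior, then $\mathbb E_\tau U=Y$ and $|U-Y|\le\Delta$.
- If $\tau=0$, then $\mathbb E_\tau U\ge Y$ and $U\ge Y-\Delta$.
- If $\tau=1-\eta$, then $\mathbb E_\tau U\le Y$ and $0\le U\le Y+\Delta$.

On each of these events the integrand is at least $e^{-\Delta}n^{-3\eta}$. Since $\eta$ is arbitrary, (3) follows.

*General $f$.* Let $f$ depend only on a set $I$ of $d$ coordinates, and put
$$V=\prod_{j\in I}(1-q_j)^{-1}.$$
A superscript $\mathrm c$ marks quantities computed from the coordinates outside $I$. Let $\nu_f$ be the spectral measure of $f$ for the operator on the coordinates in $I$. It has mass $\|f\|^2$ and support in $[0,1/V]$. The product structure gives, with $B_1^{\mathrm c}(\infty)=1$,
$$B_f(t)=\int B_1^{\mathrm c}(t/\mu)\,d\nu_f(\mu)\ge\|f\|^2B_1^{\mathrm c}(tV). \tag{A3}$$

Since $1-q^\theta\ge\min(\theta,1)(1-q)$, for $1/\log n\le\theta\le2$ we have
$$t^{2-\theta}WZ(\theta)\le(2\log n)^d(tV)^{2-\theta}W^{\mathrm c}Z^{\mathrm c}(\theta).$$
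Raising a smaller $\theta$ to $1/\log n$ multiplies the right side by at most $e^3$. So (3) gives $B_1^{\mathrm c}(tV)\gtrsim B_1(t)$. □

We record two further bounds. If $\gamma$ has $m$ nonzero entries and $0<\theta\le1$, the same inequalities give the first of
$$D(t)\le\frac{t^{-\theta}\theta^{-m}}{\|T\|_{\rm op}},\qquad B_f(t)\ge\frac{\|f\|^2t}{t+\|T\|_{\rm op}}, \tag{A4}$$
and the second is immediate from the definition. Note also that $\|T\|_{\rm op}\le1/V$ and $|\gamma_j|\le(1-q_j)^{-1}\le1+|\gamma_j|$.

### Appendix A.2. Proof of Lemma 2

*Step 1: a convexity property.* Put $a(v)=\log(1+1/v)$ and $\varphi(v)=v(1+v)a(v)$. The function $\varphi$ is strictly concave, because $\varphi''(v)=2a(v)-1/v-1/(1+v)<0$ by the trapezoid rule.

Use the coordinates $\xi=E(k,k)$ and $\zeta=\log(1+2v)$ on $(0,\infty)^2$. Let $\Lambda(\xi,\zeta)=E(k,v)-E(k,k)$ if $k\ge v$, and $\Lambda=0$ otherwise. We claim that $\Lambda$ is convex. For $k>v$,
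$$\Lambda_\xi=\frac{a(v)}{a(k)}-1,\qquad\Lambda_\zeta=\frac{v-k}{\sinh\zeta},$$
$$\Lambda_{\xi\xi}=\frac{a(v)}{a(k)^2\varphi(k)},\qquad\Lambda_{\xi\zeta}=\frac{-1}{a(k)\sinh\zeta},\qquad\Lambda_{\zeta\zeta}=\frac{v(1+v)+(k-v)\cosh\zeta}{\sinh^2\zeta}.$$
The Hessian is positive semidefinite provided that
$$\varphi(k)\le\varphi(v)+(k-v)a(v)\cosh\zeta.$$
By concavity, it suffices that $\varphi'(v)=a(v)e^\zeta-1\le a(v)\cosh\zeta$, that is, $a(v)\sinh\zeta\le1$. This holds because $\sinh a(v)\cdot\sinh\zeta=1$. The gradient vanishes on $k=v$, so it is locally Lipschitz on the whole quadrant. The claim follows.

*Step 2: reduction to equal scales.* For $0<\theta\le1$, put $v_j=q_j/(1-q_j)$ and $k_j=q_j^\theta/(1-q_j^\theta)\ge v_j$. Direct substitution gives
$$e(\theta)=\sum_jE(k_j,v_j),\qquad S:=\theta e(\theta)+\log Z(\theta)=\sum_jE(k_j,k_j),\qquad\log W=\sum_j\log(1+2v_j).$$

Suppose first that all $q_j>0$. Define $k,v$ by $sE(k,k)=S$ and $s\log(1+2v)=\log W$. If $k\ge v$, Jensen's inequality for $\Lambda$ gives $sE(k,v)\le e(\theta)$. If $k<v$, lower $v$ to $k$; then $sE(k,v)=S\le e(\theta)$ and $s\log(1+2v)\le\log W$. In both cases,
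$$\max\Big\{\frac{b\,e(\theta)}{\log n},\ 1-\frac S{\log n},\ b\Big(1-\frac{S-\log W}{2\log n}\Big)\Big\}\ge r_b\Big(\frac s{\log n}\Big). \tag{A5}$$
By continuity, (A5) also holds when some $q_j$ vanish.

*Step 3: part (a).* Put $Y=\log(1/t)$. By Lemma 1, we may replace $D$ and $B_1$ by the right sides of (3). The case $\gamma=0$ is immediate, since then $D\le1$.

For $\theta\le2$, the product
$$WZ(\theta)=\prod_j(1-q_j)^{\theta-2}\frac{1-q_j^2}{1-q_j^\theta}$$
is nondecreasing in each $q_j$. If $e(1)>Y$, shrink $\gamma$ toward zero until $e(1)=Y$. The expression for $D$ stays equal to $1/t$, and the expression for $B_1$ does not increase. We may therefore assume $e(1)\le Y$.

Since $e(0+)=\infty$, some $\theta\in(0,1]$ has $e(\theta)=Y$. Both infima in (3) then equal $e^S$. The first entry of (A5) equals $r$. By Proposition 1(i), the right side is at least $r+2c$ for some $c>0$ and all large $n$. Hence either
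$$e^S/n\le n^{-r-2c}\qquad\text{or}\qquad e^S/n\le n^{-2c}\,t\,(We^S)^{1/2}.$$
This proves (a).

*Step 4: part (b).* Choose a finite $\kappa'\in(0,\kappa)$ with $r_b(\kappa')<r$. Choose $k\ge v$ so that all three entries of (2), evaluated at $\kappa'$, are below $r$.

Set $q_j=v/(1+v)$ on $m=\lfloor\kappa'\log n\rfloor$ coordinates beyond the first $d$, and $q_j=0$ elsewhere. Define $\theta\in(0,1]$ by $\{v/(1+v)\}^\theta=k/(1+k)$. Then
$$e(1)\le e(\theta)=mE(k,v)<\log(1/t).$$
So the two infima in (3) have a common value $M$. Convexity of $\log Z$ gives $\log M\ge\theta e(\theta)+\log Z(\theta)=mE(k,k)$. Therefore
$$\frac{D(t)}n\gtrsim n^{x-1},\qquad\frac{D(t)}{nB_1(t)}\gtrsim\frac{(M/W)^{1/2}}{nt}\gtrsim n^{(x-w)/2-1+r/b}.$$
Here $x-1>-r$, and the last exponent is positive. □

### Appendix A.3. Uniform Control of the Criterion

Let $|f|\le R$, and define the centered profile criterion
$$G(\gamma,\lambda)=\min_h\{\|\mathbf y-h_\gamma\|_n^2+\lambda\|h\|_{\mathcal H}^2\}-\|\boldsymbol\epsilon\|_n^2 .$$
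It is nondecreasing in $\lambda$. Outside the proof of Theorem 2, take $\lambda_{\min}=1/n$. Choose $u=n^{o(1)}$ with $u\ge s\log^2n$ and $u\ge1/(n\lambda_{\min})$.

*Rounding.* Round $\min(|\gamma_j|,n^{20})$ and $\lambda\in[\lambda_{\min},1]$ down to multiples of $n^{-20}$. With probability tending to one, $\|\mathbf y\|_n\le C$, all $\|\mathbf z_i\|_2\le n$, and $|z_{ij}-z_{i'j}|\ge n^{-4}$ for all $j$ and $i\ne i'$. On this event, rounding changes $G$, $\operatorname{tr}\mathbf H$ and the fitted function (in $L^2$) by at most $n^{-2}$.

To see this, note that $\|(\mathbf K+n\lambda I)^{-1}\|_{\rm op}\le n$.

- If $\|\gamma\|_\infty\le n^{20}$, the Gram entries and the kernel sections (in $L^2$) change by at most $2n^{-19}$.
- Otherwise, both Gram matrices have off-diagonal entries below $e^{-n}$, and all kernel sections have $L^2$ norm at most $n^{-10}$.

The resolvent identity gives the claim in both cases.

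We add to the rounded values of $\gamma$ and $\lambda$ the finitely many non-random ones used below. The resulting grid of pairs has $\exp\{O(s\log n)\}$ points.

At a grid point, write $D=D(\lambda)$ and $B=B_f(\lambda)$. Let $\hat f=\hat h_\gamma$ be the ridge fit, and let $\bar f=\bar h_\gamma$ be the ridge fit to the noiseless responses $f(\mathbf z_i)$.

**Lemma A1.** *With probability tending to one, uniformly in $f$, the following hold at all grid points and for all $t\in[n^{-3},1]$:*
$$n^{-o(1)}B-n^{o(1)}\frac{D+1}n\le G\le n^{o(1)}\Big(B+\frac1n\Big)-n^{-o(1)}\frac Dn, \tag{A6}$$
$$\|\hat f-f\|^2+\lambda\|\hat h\|_{\mathcal H}^2\lesssim B+\frac{D+1}n,\qquad\lambda\|\bar h\|_{\mathcal H}^2\lesssim B+\frac1n, \tag{A7}$$
$$\langle\boldsymbol\epsilon,\hat f-f\rangle_n\ge n^{-o(1)}\frac Dn-n^{o(1)}\Big(\sqrt{\frac Bn}+\frac1n\Big), \tag{A8}$$
$$\langle\boldsymbol\epsilon,\hat f-f\rangle_n^2\lesssim\frac1n\Big\{D(t)+1+\frac1{nt}\Big\}\Big\{\|\hat f-f\|^2+t\|\hat h\|_{\mathcal H}^2+t\Big\}, \tag{A9}$$
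$$\|\hat f-f\|\ge\|\bar f-f\|-n^{-1/2+o(1)}. \tag{A10}$$

**Proof.** Each event below fails with probability at most $n^Ce^{-u}$, so a union bound over the grid applies.

*The design.* Put $\Phi(\mathbf z)=(\mathcal K(\cdot,\gamma\circ\mathbf z),f(\mathbf z))\in\mathcal H\oplus\mathbb R$. Let $\Sigma=\mathbb E\,\Phi\otimes\Phi$, with empirical version $\Sigma_n$.

We use the following form of the operator Bernstein inequality [24]. Suppose independent, identically distributed vectors in a separable Hilbert space have squared norm at most $M\ge1$ and a second-moment operator of norm at most one. Then their empirical second moment is within $1/2$ of its mean in operator norm, except with probability $CMe^{-cn/M}$.

Applied to $(\Sigma+t_0)^{-1/2}\Phi$ with $t_0=Cu/n$, this yields
$$\tfrac12(\Sigma+t_0)\preceq\Sigma_n+t_0\preceq\tfrac32(\Sigma+t_0).$$
Since $t_0\lesssim\lambda$, we get $\Sigma_n+\lambda\approx\Sigma+\lambda$ as quadratic forms. Evaluating the last display at $(h,-1)$ also gives, for all $h$,
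$$\|h_\gamma-f\|_n^2+\lambda\|h\|_{\mathcal H}^2+1/n\approx\|h_\gamma-f\|^2+\lambda\|h\|_{\mathcal H}^2+1/n. \tag{A11}$$

The variable $\chi_t=\langle\Phi,(\Sigma+t)^{-1}\Phi\rangle$ lies in $[0,C/t]$. Its mean lies in $[D(t),D(t)+1]$ by interlacing, because $\Sigma$ has the same nonzero spectrum as $T+f\otimes f$. By the scalar Bernstein inequality, its sample mean satisfies
$$|\bar\chi_t-\mathbb E\chi_t|\le\tfrac12\mathbb E\chi_t+Cu/(nt) \tag{A12}$$
for $t=\lambda$ and for all dyadic $t\in[n^{-3},1]$.

Let $\mathbf f=(f(\mathbf z_i))_i$, $D_n=\operatorname{tr}\mathbf H$ and $B_n=\mathbf f^\top(I-\mathbf H)\mathbf f/n$. Then $B_n$ is the minimum over $h$ of $\|h_\gamma-f\|_n^2+\lambda\|h\|_{\mathcal H}^2$. Moreover, $\bar\chi_\lambda\approx\operatorname{tr}\Sigma_n(\Sigma_n+\lambda)^{-1}\in[D_n,D_n+1]$. Hence (A11) and (A12) give
$$B_n+1/n\approx B+1/n,\qquad D_n+1\approx D+1. \tag{A13}$$

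*The errors.* Condition on the design. Since $0\preceq\mathbf H\preceq I$, Gaussian and weighted chi-square tail bounds [25] give
$$|\boldsymbol\epsilon^\top(I-\mathbf H)\mathbf f|\le C\sqrt{unB_n},\qquad\tfrac12\sigma^2D_n-Cu\le\boldsymbol\epsilon^\top\mathbf H\boldsymbol\epsilon\le2\sigma^2D_n+Cu.$$
From the identity $nG=nB_n+2\boldsymbol\epsilon^\top(I-\mathbf H)\mathbf f-\boldsymbol\epsilon^\top\mathbf H\boldsymbol\epsilon$ we obtain
$$\tfrac12B_n-\frac{2\sigma^2D_n+Cu}n\le G\le2B_n-\frac{\sigma^2D_n/2-Cu}n. \tag{A14}$$
With (A13), this proves (A6). The identity $n\langle\boldsymbol\epsilon,\hat f-f\rangle_n=\boldsymbol\epsilon^\top\mathbf H\boldsymbol\epsilon-\boldsymbol\epsilon^\top(I-\mathbf H)\mathbf f$ proves (A8).

Next,
$$\|\bar f-f\|_n^2+\lambda\|\bar h\|_{\mathcal H}^2=B_n,\qquad\|\hat f-\bar f\|_n^2+\lambda\|\hat h-\bar h\|_{\mathcal H}^2=\boldsymbol\epsilon^\top\mathbf H\boldsymbol\epsilon/n.$$
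Together with (A11) and (A13), these prove (A7).

The second identity and $\Sigma+\lambda\approx\Sigma_n+\lambda$ show that the linear map $\boldsymbol\epsilon\mapsto\hat f-\bar f$, from $\mathbb R^n$ to $L^2$, has norm $\lesssim n^{-1/2}$. Its component in the direction of $\bar f-f$ is thus a centered Gaussian with variance $\lesssim1/n$. This proves (A10).

Finally, $n^{-1}\sum_i\epsilon_i(\Sigma+t)^{-1/2}\Phi(\mathbf z_i)$ is Gaussian with expected squared norm $\sigma^2\bar\chi_t/n$. Its squared norm is therefore at most $Cu\bar\chi_t/n$. Pair it with $(\Sigma+t)^{1/2}(\hat h,-1)$ and use (A12). This proves (A9) for dyadic $t$, and hence for all $t$. □

### Appendix A.4. The Cost of Fitting Noise

A large $D$ need not by itself imply a large test error, since noise might be absorbed harmlessly. The next lemma limits that possibility. We use the notation $I,V$ from Appendix A.1.

**Lemma A2.** *Let $f$ depend only on the $d$ features in $I$, with $|f|\le R$ and $\|f\|\ge1/R$. On the event of Lemma A1, at grid points with $B\lesssim D/n$,*
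$$\|\hat f-f\|^2+1/n\gtrsim\min\{D/n,\ (\lambda V)^{1/2}\}.$$

**Proof.** Fix $\eta\in(0,1/4)$. It suffices to prove the bound with an extra factor $n^{-3\eta}$. We may therefore assume
$$D\ge n^{3\eta},\qquad\|\hat f-f\|^2\le n^{-3\eta}D/n.$$
Put $t_1=\lambda n^{-\eta}$ and $t_2=\lambda n^{-2\eta}$. By (A4), $B\gtrsim\lambda\gtrsim1/n$.

*Case 1: $e(1-\eta)\le\log(1/t_1)$.* The infimum for $D(t_1)$ in (3) can be restricted to $\theta\le1-\eta$. Hence
$$D(t_2)\lesssim n^{\eta(1-\eta)}D(t_1)\le n^{2\eta-\eta^2}D.$$
Also $1+1/(nt_2)\lesssim D$. By (A7), $t_2\|\hat h\|_{\mathcal H}^2+t_2\lesssim n^{-2\eta}D/n$. By (A8), $\langle\boldsymbol\epsilon,\hat f-f\rangle_n\gtrsim D/n$. Now (A9) at $t_2$ gives
$$(D/n)^2\lesssim n^{-\eta^2}(D/n)^2,$$
which is impossible for large $n$.

*Case 2: $e(1-\eta)>\log(1/t_1)$.* The coordinates in $I$ contribute at most $\log V+2d$ to $e(1-\eta)$. So $e^{\mathrm c}(1-\eta)>\log\{1/(t_1V)\}-2d$.

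For $t\ge e^{2d}t_1V$, the infimum for $B_1^{\mathrm c}(t)$ in (3) can therefore be restricted to $\theta\ge1-\eta$. Changing $t$ by a constant factor changes both sides of (3) by at most a constant factor. Thus, with $\tau_0=(1+\eta)/2$,
$$B_1^{\mathrm c}(t)\approx\min_{0\le\tau\le\tau_0}t^\tau\langle1,(T^{\mathrm c})^{-\tau}1\rangle\qquad(t\ge t_1V).$$
The inner product is at least one. So for these $t$,
$$B_1^{\mathrm c}(t)\gtrsim n^{-\eta\tau_0}B_1^{\mathrm c}(n^\eta t),\qquad B_1^{\mathrm c}(t)\gtrsim\min(1,t)^{\tau_0}.$$
Integrating as in (A3) gives
$$B_f(t_1)\gtrsim n^{-\eta\tau_0}B,\qquad B_f(t_1)\gtrsim n^{-2\eta}\min(1,\lambda V)^{1/2}. \tag{A15}$$

By (A7), $t_1\|\bar h\|_{\mathcal H}^2\lesssim n^{-\eta}B$. Since $\tau_0<1$, this is $o(B_f(t_1))$. The definition of $B_f$ now gives
$$\|\bar f-f\|^2\ge B_f(t_1)-t_1\|\bar h\|_{\mathcal H}^2\ge\tfrac12B_f(t_1).$$
The result follows from (A10), (A15) and $D/n\le1/(n\lambda)\lesssim1$. □

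### Appendix A.5. Proofs of Theorem 1 and Corollary 1

Let $f\in\mathcal F$ depend on $I$. Let $\gamma^\circ$ equal $\omega\ge1$ on $I$ and zero elsewhere. At $\gamma^\circ$,
$$B_f(t)\lesssim\omega^{-2\alpha}+t\omega^d+1/n. \tag{A16}$$
This is a standard construction; compare [26]. Multiply $f$ by a smooth cutoff on $\mathbb R^d$ that equals one within radius $\log n$ and vanishes beyond radius $2\log n$. This costs $O(1/n)$ in squared error and keeps the Hölder norm bounded.

Then convolve with $\omega^d\phi(\omega\,\cdot)$, where the Fourier transform of $\phi$ is smooth, even, supported in the unit ball and equal to one near zero. The uniform error is $O(\omega^{-\alpha})$. The resulting function $F$ has squared RKHS norm
$$C\omega^d\int|\widehat F(\xi)|^2e^{\|\xi\|_2^2/(2\omega^2)}d\xi\le C'\omega^d(\log n)^d.$$
This proves (A16).

For Theorem 1, take $\omega=n^{r/(2\alpha)}$. Then $\lambda_1\omega^d=n^{-r}$ and $\rho(\gamma^\circ)\le dn^{-r}$. Comparison with $\gamma^\circ$, using (A6) and (A16), shows that a rounded solution has $G\le n^{-r+o(1)}$. The lower bound in (A6) then gives $B\lesssim D/n+n^{-r}$.

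On the other hand, Lemmas 1 and 2(a) give $D/n\lesssim n^{-c}(B+n^{-r})$. Hence $B+D/n\lesssim n^{-r}$, and (A7) completes the proof.

For Corollary 1, take $\omega=n^{1/(2\alpha+d)}$. At $\gamma^\circ$, (A4) with $\theta=1/\log n$ gives $D\lesssim\omega^d$. So $G+\rho\le n^{-b+o(1)}$ there. By (A14), $G+\rho\ge B_n/2+D_n/n-Cu/n$ at every grid point for large $n$. Thus a rounded solution has $B_n+D_n/n\lesssim n^{-b}$, and (A13) and (A7) apply. □

### Appendix A.6. Proof of Theorem 2

*A comparison point that fits noise.* Suppose $g=h^\circ_{\gamma^\circ}$, where $\|h^\circ\|_{\mathcal H}=O(1)$ and $\gamma^\circ$ is fixed and supported on the first $d$ coordinates. Let $r_b(\kappa)<r'<b$ and $\|f-g\|^2\le n^{-r'}$.

Take $\gamma'$ from Lemma 2(b) with exponent $r'$. Put $\gamma^*=\gamma^\circ+\gamma'$ and $t=n^{-r'/b}$. Displaying the dependence on the scales, we have
$$D(t;\gamma^*)\gtrsim D(t;\gamma'),\qquad B_f(t;\gamma^*)\le C\{B_1(t;\gamma')+n^{-r'}\}.$$
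The first bound follows from (3), because each factor of $Z(\theta)$ is at least one for $\theta\le1$. For the second, multiply $g$ by the minimizer defining $B_1(t;\gamma')$. The two factors depend on disjoint coordinates, so both their $L^2$ norms and their RKHS norms multiply.

By (A6), Lemma 2(b) and monotonicity in $\lambda$, for large $n$,
$$G(\gamma^*,\lambda)\le-n^{-r'}\quad\text{for all }\lambda\le n^{-r'/b},\qquad\|\gamma^*\|_\infty=O(1). \tag{A17}$$

Both choices of $g$ in the theorem have the required form, with $\|h^\circ\|_{\mathcal H}=1$ and with $\gamma^\circ=0$ or $\gamma^\circ=(1,0,\dots,0)$. Membership of $f$ in $\mathcal F$ follows by differentiation and from $\|f-g\|\to0$.

Work on the events of Appendix A.3. Suppose that, for infinitely many $n$, some admissible $\lambda_1$, $\rho$ and solution satisfy $\|\hat f-f\|^2<n^{-r}/16$. We derive a contradiction along this sequence.

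*Step 1: the relevant scales are large.* Let $\psi_\omega=\sin\{\omega(z_1+\dots+z_d)\}$. Then $\|\psi_\omega\|^2\to1/2$ and $\langle g,\psi_\omega\rangle=O(e^{-c\omega^2})$. Since $\omega^{-\alpha}=n^{-r/2}$, it follows that $\langle\hat f,\psi_\omega\rangle\ge n^{-r/2}/4$.

A Gaussian integral gives, for each $j\le d$,
$$\langle\hat f,\psi_\omega\rangle^2\le\|\hat h\|_{\mathcal H}^2\langle\psi_\omega,T\psi_\omega\rangle\le\|\hat h\|_{\mathcal H}^2\exp\Big(-\frac{\omega^2}{1+2\hat\gamma_j^2}\Big).$$
Also $\lambda_1\|\hat h\|_{\mathcal H}^2\le\|\mathbf y\|_n^2\le C$, so $\|\hat h\|_{\mathcal H}^2\le n^2$. Therefore $|\hat\gamma_j|\gtrsim\omega$ for $j\le d$, and $V\gtrsim\omega^d$.

Since $c\le\|\hat f\|^2\le\|\hat h\|_{\mathcal H}^2/V$, we have $\lambda_1V\le C$. In particular, $\lambda_1\le1$. These bounds survive rounding. From now on, $B,D,V,\lambda$ refer to the rounded point.

*Step 2: comparison with $\gamma^\circ$.* We have $\rho(\gamma^\circ)\le\rho(\hat\gamma)/2$. This is trivial if $\gamma^\circ=0$. In the other case, homogeneity and regularity give $\rho(\gamma^\circ)\le s^A\rho(\hat\gamma)/\|\hat\gamma\|_\infty$.

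Since $B_f(\lambda;\gamma^\circ)\le n^{-r}+\lambda$, near-optimality and (A6) give
$$B+\rho(\hat\gamma)\lesssim D/n+n^{-r}+\lambda.$$
By (A4) and Step 1, $B\gtrsim\lambda\omega^d$, so the last term can be absorbed. Thus
$$\lambda\omega^d+B+\rho(\hat\gamma)\lesssim D/n+n^{-r}. \tag{A18}$$

*Step 3: $D/n\lesssim n^{-r}$.* Suppose $D/n\ge n^{-r}$. Then $B\lesssim D/n$, and Lemma A2 gives $\min\{D/n,(\lambda V)^{1/2}\}\lesssim n^{-r}$. However,
$$(\lambda V)^{1/2}\gtrsim(\omega^d/n)^{1/2}=n^{-r}\,n^{(r+r/b-1)/2}.$$
The last exponent is positive, because $r>r_b(\kappa)\ge b/(1+b)$. So $D/n\lesssim n^{-r}$.

*Step 4: comparison with $\gamma^*$.* By (A18), Step 3 and (A6),
$$\lambda_1\lesssim n^{-r/b},\qquad\rho(\hat\gamma)\lesssim n^{-r},\qquad G(\hat\gamma,\lambda_1)\ge-n^{-r+o(1)}.$$
Fix $r'\in(r_b(\kappa),r)$. Then (A17) applies at $\lambda_1$. Since $\|\gamma^*\|_\infty\le\|\hat\gamma\|_\infty$, regularity gives $\rho(\gamma^*)\le s^A\rho(\hat\gamma)\lesssim n^{-r}$. Consequently,
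$$G(\gamma^*,\lambda_1)+\rho(\gamma^*)\le-n^{-r'}+n^{-r+o(1)}<G(\hat\gamma,\lambda_1)+\rho(\hat\gamma)-1/n .$$
This contradicts the definition of a solution. □

### Appendix A.7. Proof of Theorem 3

Enlarge $R$ so that $|f|\le R$ and $\|f\|\ge1/R$. Let $\gamma^\circ$ be $\gamma_0$ padded with zeros, and put $\lambda=n^{-\ell}$.

At $\gamma^\circ$, both $B_f(\lambda)$ and $\rho$ are $O(\lambda)$. The proof of Theorem 1, with $b=1$ and $r=\ell$, gives (a).

For (b), fix $r'\in(r_1(\kappa),\ell)$ and apply (A17) with $g=f$ and $b=1$. Since $\rho(\gamma^*)\lesssim n^{-\ell}$, every rounded solution has $G\le-n^{-r'}/2$. By (A6), $B+n^{-r'}\lesssim D/n$. Lemma A2 then gives
$$\|\hat f-f\|^2+1/n\gtrsim\min(n^{-r'},n^{-\ell/2}),$$
which proves the error bound.

Let $m$ be the number of nonzero scales after rounding; it is at most the number before rounding. Since $B\lesssim D/n\le n^{\ell-1}$, the second inequality of (A4) forces $\|T\|_{\rm op}\ge\lambda$. Both parts of (A4) now give
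$$\frac\lambda{\|T\|_{\rm op}}\lesssim B\lesssim\frac Dn\le\frac{n^{\theta-1}\theta^{-m}}{\|T\|_{\rm op}}.$$
With $\theta=(1-\ell)/2$, this reads $\theta^{-m}\gtrsim n^\theta$. Hence $m\ge c\log n$. At most $d$ of these features are relevant. □

## Appendix B. Properties of the Rate Exponent

We prove Proposition 1, using from Appendix A only the strict concavity of $\varphi$.

The derivatives of $\log(1+2v)$ and $E(v,v)$ have ratio $2/\{1+\varphi'(v)\}$, which increases strictly from $0$ to $1$. Both functions vanish at zero. So $\log(1+2v)/E(v,v)$ also increases strictly from $0$ to $1$. In particular, the quantities in (2) satisfy
$$0<w<x\le x',$$
with $x=x'$ only if $k=v$.

*Part (i).* The maximum in (2) is at least $\max\{bx,1-x,b(1-x/2)\}$. The minimum of this expression is $r_b(\infty)$, attained at $x_*=\max\{2/3,1/(1+b)\}$.

Taking $k=v$ with $x\in(1-b,1)$ shows that $r_b(\kappa)<b$. We may therefore restrict (2) to $x'\le1$ and to $x$ bounded away from zero. This confines $(k,v)$ to a compact set, so the infimum is attained.

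On $\{x'\le1\}$, multiplying $\kappa$ by $1+\delta$ changes each entry of (2) by at most $|\delta|$. This gives continuity on $(0,\infty)$. As $\kappa\to\infty$, take $k=v$ with $x=x_*$. Then $v\to0$ and $w\to0$, which gives continuity at infinity. Continuity at zero follows from (ii).

*Part (ii).* If $x'\le1$, then $k/(1+v)\le k\log(1+1/v)\le1/\kappa$. Hence
$$x-w\le\kappa\Big\{1+\log\frac{1+k}{1+v}\Big\}\le\kappa\{1+\log(1+1/\kappa)\},$$
which gives the lower bound.

For the upper bound, take $k=\exp\{(1-b/2)/\kappa\}$ and $v=4\kappa k/b$. For small $\kappa$,
$$x'\le1-b/4,\qquad1-x\le b/2,\qquad x-w\ge\kappa\log\frac b{12\kappa}.$$
Substituting in (2) gives the claim.

*Part (iii).* If $b\ge1/2$, the value $2b/3$ would require $x'\le2/3\le x-w$, which is impossible.

If $b<1/2$, the value $b/(1+b)$ requires $x'\le1/(1+b)\le x$. This forces $k=v$ and $\kappa E(v,v)=1/(1+b)$. The third entry of (2) is then at most $b/(1+b)$ exactly when $w\le(1-2b)x$. By the monotonicity above, this means $v\le v_c$, or equivalently $\kappa\ge\kappa_c$. □

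## References

1. Stone, C.J. Optimal Global Rates of Convergence for Nonparametric Regression. *Ann. Stat.* **1982**, *10*, 1040–1053.
2. Naiman, J.; Song, P.X. Multivariate Functional Kernel Machine Regression and Sparse Functional Feature Selection. *Entropy* **2022**, *24*, 203.
3. Liu, D.; Lin, X.; Ghosh, D. Semiparametric Regression of Multidimensional Genetic Pathway Data: Least-Squares Kernel Machines and Linear Mixed Models. *Biometrics* **2007**, *63*, 1079–1088.
4. Breiman, L. Better Subset Regression Using the Nonnegative Garrote. *Technometrics* **1995**, *37*, 373–384.
5. Simon, N.; Friedman, J.; Hastie, T.; Tibshirani, R. A Sparse-Group Lasso. *J. Comput. Graph. Stat.* **2013**, *22*, 231–245.
6. Grandvalet, Y.; Canu, S. Adaptive Scaling for Feature Selection in SVMs. *Adv. Neural Inf. Process. Syst.* **2002**, *15*.
7. Allen, G.I. Automatic Feature Selection via Weighted Kernels and Regularization. *J. Comput. Graph. Stat.* **2013**, *22*, 284–299.
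8. Chen, J.; Zhang, C.; Kosorok, M.R.; Liu, Y. Double Sparsity Kernel Learning with Automatic Variable Selection and Data Extraction. arXiv:1706.01426.
9. Fang, Z.; Kim, I.; Schaumont, P. Flexible Variable Selection for Recovering Sparsity in Nonadditive Nonparametric Models. arXiv:1206.2696.
10. Matsui, K.; Kumagai, W.; Kanamori, K.; Nishikimi, M.; Kanamori, T. Variable Selection for Nonparametric Learning with Power Series Kernels. arXiv:1806.00569.
11. Jordan, M.I.; Liu, K.; Ruan, F. On the Self-Penalization Phenomenon in Feature Selection. arXiv:2110.05852.
12. Ruan, F.; Liu, K.; Jordan, M.I. Taming Nonconvexity in Kernel Feature Selection—Favorable Properties of the Laplace Kernel. arXiv:2106.09387.
13. Ruan, F.; Liu, K.; Jordan, M.I. A Compositional Kernel Model for Feature Learning. arXiv:2509.14158.
14. Chen, Y.; Li, Y.; Liu, K.; Ruan, F. A Theory of Feature Learning in Kernel Models. arXiv:2310.11736.
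15. Huang, S.; Labarrière, H.; De Vito, E.; Poggio, T.; Rosasco, L. Learning Multi-Index Models with Hyper-Kernel Ridge Regression. arXiv:2510.02532.
16. Hang, H.; Steinwart, I. Optimal Learning with Anisotropic Gaussian SVMs. arXiv:1810.02321.
17. Bhattacharya, A.; Pati, D.; Dunson, D. Anisotropic Function Estimation Using Multi-Bandwidth Gaussian Processes. *Ann. Stat.* **2014**, *42*, 352–381.
18. Yang, Y.; Tokdar, S.T. Minimax-Optimal Nonparametric Regression in High Dimensions. *Ann. Stat.* **2015**, *43*, 652–674.
19. El Karoui, N. The Spectrum of Kernel Random Matrices. *Ann. Stat.* **2010**, *38*, 1–50.
20. Biroli, G.; Mézard, M. Kernel Density Estimators in Large Dimensions. arXiv:2408.05807.
21. Rasmussen, C.E.; Williams, C.K.I. *Gaussian Processes for Machine Learning*; MIT Press: Cambridge, MA, USA, 2006.
22. Caponnetto, A.; De Vito, E. Optimal Rates for the Regularized Least-Squares Algorithm. *Found. Comput. Math.* **2007**, *7*, 331–368.
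23. Arlot, S.; Bach, F. Data-Driven Calibration of Linear Estimators with Minimal Penalties. *Adv. Neural Inf. Process. Syst.* **2009**, *22*.
24. Minsker, S. On Some Extensions of Bernstein's Inequality for Self-Adjoint Operators. *Stat. Probab. Lett.* **2017**, *127*, 111–119.
25. Laurent, B.; Massart, P. Adaptive Estimation of a Quadratic Functional by Model Selection. *Ann. Stat.* **2000**, *28*, 1302–1338.
26. van der Vaart, A.W.; van Zanten, J.H. Adaptive Bayesian Estimation Using a Gaussian Random Field with Inverse Gamma Bandwidth. *Ann. Stat.* **2009**, *37*, 2655–2675.
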